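# Sharp variance lower bounds for estimating a marginal hazard ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline covariates can reduce the variance of an estimated marginal hazard ratio. We ask how large the reduction can be. We assume marginal proportional hazards with a hazard ratio other than one, unconfoundedness, positivity, independent censoring and a nondegeneracy condition. The infimum of the semiparametric efficiency bound over all covariates is then the value of a transport problem, and a time-weighted matching estimator approaches it under suitable laws. This infimum is positive if follow-up ends before the two marginal event densities cross, and zero if follow-up ends after they cross. For rare events we find its exact first-order value. With complete follow-up of fixed length and a small log hazard ratio $\beta$, the smallest variance available to nonnegative time weights has order $\beta^2$. For matching and augmented estimators based on the partial likelihood score, it has order $|\beta|$.

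## 1 Introduction

The marginal hazard ratio compares the survival of a population under two treatments. In an observational study, baseline covariates are needed to remove confounding. When they predict the outcome, they also improve precision. For a constant additive effect on a continuous outcome, this improvement has no limit, because the variance tends to zero as prediction becomes perfect. It is not obvious whether the same holds for a hazard ratio.

Wang et al. (2024) derived the limit distribution of the propensity score matching (PSM) estimator of the marginal hazard ratio, with $M$ matches per unit. They compared its variance with that of an optimally augmented inverse probability weighted (AIPW) estimator (Tchetgen Tchetgen and Robins, 2012). They also proposed stratification, covariance adjustment and more general estimating equations as routes to further gains. The question of this article is how far all such routes can lead, even with the best covariates that could exist.

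Earlier efficiency results hold the joint law of the covariates and outcomes fixed. Robins (2000) described the estimating functions of marginal structural models. Lu and Tsiatis (2008) and Ye et al. (2024) augmented the log-rank score in randomized trials. Zhou et al. (2026) expressed the resulting gain through correlations with a prognostic score, and Hammerschmied et al. (2026) characterized the largest gain from given covariates for binary endpoints. For clustered failure times, Gray and Li (2002) computed optimal time weights and found small gains except under extreme dependence.

The closest result that optimizes over joint laws is due to Aronow et al. (2014), who used quantile couplings to bound the variance of a difference in means. We borrow that idea. A hazard ratio, however, can be estimated with any of infinitely many time weights. A bound for all estimators therefore requires optimizing over the weight and the coupling together. To our knowledge, this problem has not been treated.

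In this article, we first show that the joint optimization gives exactly the smallest possible efficiency bound. Second, we show that its value has a threshold. Let $\gamma>1$ be the ratio of the larger hazard to the smaller, and let $L$ be the smaller cumulative hazard at the end of the study. Under the assumptions of Section 2, the value is positive when $L<\log\gamma/(\gamma-1)$ and zero when $L>\log\gamma/(\gamma-1)$. We do not settle the case of equality. For fixed $\gamma$, the value is asymptotic to $(1-1/\gamma)^2/L$ as $L\to0$. Third, we show that approaching zero requires weights of both signs. We also find the exact limits for nonnegative nonincreasing weights and, under complete follow-up, for the estimator of Wang et al.

Section 2 gives the model, and Section 3 defines a time-weighted PSM estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendix.

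## 2 Notation, Model, and Assumptions

### 2.1 Potential outcomes and the causal PH model

Let $T^{(\omega)}$ and $C^{(\omega)}$ be the survival and censoring times under treatment $\omega\in\{0,1\}$, and let $\tau$ be the end of the study. Let $\Lambda_\omega$ be the cumulative hazard of $T^{(\omega)}$.

**Definition (Causal PH model).** On $[0,\tau]$, the function $\Lambda_0$ is finite, continuous and strictly increasing, $\Lambda_0(0)=0$, and $\Lambda_1=e^{\beta}\Lambda_0$.

Put $Z_\omega=T^{(\omega)}$ if $T^{(\omega)}\le\tau$ and $Z_\omega=\infty$ otherwise. Let $F_\omega$ be the law of $Z_\omega$.

### 2.2 Observed data and assumptions

We observe $n$ independent copies of $O=(X,W,U,\Delta)$. Here $X$ is a covariate vector of any dimension and $W$ is the treatment. The propensity score is $e(X)=\mathrm{pr}(W=1\mid X)$.

**Assumption 1 (Consistency).** $U=\min(T^{(W)},C^{(W)})$ and $\Delta=\mathbf 1(T^{(W)}\le C^{(W)})$.

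**Assumption 2 (Unconfoundedness and positivity).** $W$ is independent of $(T^{(0)},T^{(1)})$ given $X$, and $e(X)$ is bounded away from 0 and 1.

**Assumption 3 (Independent censoring).** $(C^{(0)},C^{(1)})$ is independent of $(X,W,T^{(0)},T^{(1)})$. Moreover, $C^{(\omega)}\le\tau$ and $\mathrm{pr}(C^{(\omega)}=\tau)>0$.

**Assumption 4 (Nondegeneracy).** For some $c>0$, the conditional law of $Z_\omega$ given $X$ is almost surely at least $cF_\omega$, for $\omega=0,1$.

Assumption 4 holds if the conditional hazards are bounded above and away from zero. The constant $c$ may depend on the law, so the covariates can be arbitrarily close to perfect predictors. We say that follow-up is *complete* if $C^{(0)}=C^{(1)}=\tau$.

Let $\mathcal P$ be the set of laws of $O$ allowed by the causal PH model and Assumptions 1–4. A *regular path* through $P\in\mathcal P$ is a family $P_\epsilon\in\mathcal P$ with log hazard ratio $\beta+\epsilon$ and $dP_\epsilon/dP=1+\epsilon s+O(\epsilon^2)$ uniformly, where $s$ is bounded. The efficiency bound $V_{\rm eff}(P)$ is the supremum of $1/E(s^2)$ over regular paths. It is a lower bound for the limiting variance of every regular estimator, and for the local asymptotic minimax squared error risk of every estimator (van der Vaart, 1998, Chapters 8 and 25).

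We assume $\beta\ne0$ and label the treatments so that $\beta>0$. Put
$$
\gamma=e^{\beta},\qquad \alpha=1-\frac1\gamma,\qquad L=\Lambda_0(\tau),\qquad L^*=\frac{\log\gamma}{\gamma-1}.
$$
Let $\mathcal P(\gamma,L)$ consist of the laws in $\mathcal P$ with these values.

A fixed increasing transformation of time does not change $V_{\rm eff}(P)$. At the law under study we therefore take $\Lambda_0(t)=t$ and $\tau=L$. On $[0,L]$, arm $\omega$ then has hazard $\lambda_\omega=\gamma^\omega$, survival function $S_\omega(t)=e^{-\lambda_\omega t}$ and density $f_\omega=\lambda_\omega S_\omega$. The density ratio is
$$
r(t)=f_1(t)/f_0(t)=\exp\{(\gamma-1)(L^*-t)\},\tag{1}
$$
so the densities cross at $L^*$.

## 3 A time-weighted PSM estimator

A *weight* is a function $b\in L^2[0,L]$ with $\int b=1$. It may take negative values. We set $b=0$ beyond $L$.

Match each unit, with replacement, to its $M$ nearest neighbors in the other arm on the known propensity score. Let $k_i$ count the uses of unit $i$ as a match. Let $\widehat S_\omega$ be the Kaplan–Meier estimator in arm $\omega$ with case weights $1+k_i/M$, and put $\widehat\Lambda_\omega=-\log\widehat S_\omega$. For a step weight $b$, define
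$$
\widehat\beta_b=\log\frac{\int b\,d\widehat\Lambda_1}{\int b\,d\widehat\Lambda_0},\tag{2}
$$
with the value zero if this is undefined. This is a matched version of the classical ratio estimators of relative risk (Begun and Reid, 1983).

For any $b\in L^2[0,L]$, put
$$
\psi^b_\omega(z)=\frac{b(z)}{f_\omega(z)}\mathbf 1(z\le L)-\int_0^{z\wedge L}\frac{b(t)}{S_\omega(t)}\,dt.\tag{3}
$$
Let $\mu_\omega$ and $\sigma^2_\omega$ be the conditional mean and variance of $\psi^b_\omega(Z_\omega)$ given $e(X)$. Write $e_1=e(X)$ and $e_0=1-e(X)$. Under complete follow-up, the variance formula for matching with weight $b$ is
$$
V_M(b,P)=E(\mu_1-\mu_0)^2+\sum_{\omega=0}^1E\left[\sigma_\omega^2\left\{\frac1{e_\omega}+\frac1{2M}\left(\frac1{e_\omega}-e_\omega\right)\right\}\right].\tag{4}
$$
Let $V_{\rm aipw}(b,P)$ be the same expression with conditioning on $X$ and without the term in $1/(2M)$.

The partial likelihood score corresponds to the weight
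$$
b_{\rm pl}=\frac1A\,\frac{f_0f_1}{f_0+f_1},\qquad A=\int_0^L\frac{f_0f_1}{f_0+f_1}.
$$
Indeed, under complete follow-up, the residuals $H(1)$ and $H(0)$ of Wang et al. equal $A\psi_1^{b_{\rm pl}}$ and $-A\psi_0^{b_{\rm pl}}$. The variance in their Theorem 1 is thus $V_M(b_{\rm pl},P)$. Their efficiency benchmark, on the scale of $\beta$, is $V_{\rm aipw}(b_{\rm pl},P)$.

## 4 Main Results

### 4.1 The smallest efficiency bound

For random variables $Y_0$ and $Y_1$, let $d_2^2(Y_0,Y_1)$ be the minimum of $E(Y_1-Y_0)^2$ over all couplings of their laws. This is the squared Wasserstein distance, and a comonotone coupling attains it. Define
$$
D(b)=d_2^2\{\psi_0^b(Z_0),\psi_1^b(Z_1)\},\qquad v(\gamma,L)=\inf\Big\{D(b):\int b=1\Big\}.\tag{5}
$$

**Theorem 1.** *Let $\gamma>1$ and $L>0$.*

*(i) Every $P\in\mathcal P(\gamma,L)$ satisfies $V_{\rm eff}(P)\ge v(\gamma,L)$. This remains true if the propensity score and the censoring law are known.*

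*(ii) Let $b$ be a weight. Both $V_M(b,P)$ and $V_{\rm aipw}(b,P)$ are at least $D(b)$ for every $P\in\mathcal P(\gamma,L)$ with complete follow-up. For every $\eta>0$ there is such a law, with $X$ uniform on $[1/3,2/3]$ and $e(X)=X$, for which*
$$
V_{\rm aipw}(b,P)\le V_M(b,P)\le D(b)+\eta\qquad\text{for all }M\ge1.
$$

*(iii) If $b$ is a step weight, the law constructed in (ii) satisfies $V_{\rm eff}(P)\le V_M(b,P)$. Under that law, for each fixed $M$,*
$$
n^{1/2}(\widehat\beta_b-\beta)\to\mathcal N\{0,V_M(b,P)\}.
$$

*Consequently, $\inf_{P\in\mathcal P(\gamma,L)}V_{\rm eff}(P)=v(\gamma,L)$.*

Thus no choice of covariates or of analysis improves on $v(\gamma,L)$. One covariate and one match suffice to approach it.

### 4.2 A threshold in the length of follow-up

**Theorem 2.** *Let $\gamma>1$.*

*(i) If $L<L^*$ and $\kappa=1-L/L^*$, then*
$$
\frac{\kappa^2}{4}\,\frac{\alpha^2}{L}\ \le\ \frac{(1-\gamma^{-\kappa/2})^2}{1-e^{-L}}\ \le\ v(\gamma,L)\ \le\ 12\,\frac{\alpha^2}{L}.
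$$

*(ii) For fixed $\gamma$, $L\,v(\gamma,L)\to\alpha^2$ as $L\to0$.*

*(iii) If $L>L^*$, then $v(\gamma,L)=0$.*

For a hazard ratio of 2 or 1/2, the threshold occurs when the cumulative incidences in the two arms are 50% and 75%. As the hazard ratio tends to one, both incidences tend to $1-e^{-1}$, about 63%.

The two sides of the threshold have different explanations. Before the densities cross, $\psi_1^b$ has a smaller variance than $\psi_0^b$ for every weight, so no coupling can make them cancel. After the crossing, short time intervals can be arranged in closed cycles, in which the $F_1$-probability of each interval equals the $F_0$-probability of the next. Tall spikes of $b$ on these intervals then cancel between the arms. Their cumulative effect can be used to cancel the rest of (3).

### 4.3 Restricted weights and the partial likelihood score

If proportional hazards fails, a nonnegative weight still makes the population ratio in (2) an average of the time-varying hazard ratio. Let $v_+$ be the infimum in (5) over nonnegative weights. Let $v_\downarrow$ be the infimum over nonnegative nonincreasing weights, and put $v_{\rm pl}=D(b_{\rm pl})$. By Theorem 1(ii), these are the sharp lower bounds for $V_M$ and $V_{\rm aipw}$ in the three classes, under complete follow-up.

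For $x\in(L,\gamma L]$ and $k=0,1,\ldots$, put
$$
u_k=x\gamma^{-k},\qquad p_k=u_ke^{-u_k},\qquad m(x)=\frac{\sum_kkp_k}{\sum_kp_k},
$$
and define
$$
\mathcal I=\int_L^{\gamma L}\sum_{k\ge0}p_k\{k-m(x)\}^2\,\frac{dx}{x}.\tag{6}
$$

**Theorem 3.** *For all $\gamma>1$ and $L>0$, we have $v\le v_+\le v_\downarrow\le v_{\rm pl}$, and the following hold.*

*(i) $v_+\ge e^{-\gamma L}\alpha^2/400$.*

*(ii) $v_\downarrow=1/\mathcal I$, and $\alpha^2/L\le v_\downarrow\le e^{\gamma L}\alpha^2/L$.*

*(iii) We have*
$$
v_{\rm pl}=\int_0^{\gamma L}\{b_{\rm pl}(u)-\gamma^{-1}b_{\rm pl}(u/\gamma)\}^2e^u\,du.
$$
*For fixed $L$, $v_{\rm pl}=\beta Le^{-L}/(1-e^{-L})^2+O(\beta^2)$ as $\beta\to0$. For fixed $\gamma$, $Lv_{\rm pl}\to\alpha$ as $L\to0$.*

The AIPW benchmark can therefore be beaten by an arbitrarily large factor, with a single match. If $L>L^*$, there are laws under which $\widehat\beta_b$ has an arbitrarily small limiting variance, while $V_M(b_{\rm pl},P)$ and $V_{\rm aipw}(b_{\rm pl},P)$ stay at or above $\alpha^2/L$. For any fixed $L$, nonincreasing weights already give a factor of order $1/\beta$ under suitable laws as $\beta\to0$.

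As an example, take rare events and a hazard ratio of 2. To first order, a balanced trial without covariates has variance $3/L$. Ideal covariates reduce this to $1/(2L)$ with the partial likelihood score, and to $1/(4L)$ with the best weight. No regular estimator does better.

**Remark 1.** The correction for an estimated propensity score does not take (4) below $D(b)$. Let $\tilde\mu_\omega=E(\psi^b_\omega\mid X)-E\{\psi^b_\omega\mid e(X)\}$ and $g=\tilde\mu_1/e_1+\tilde\mu_0/e_0$. Expanding the square gives $V_M-V_{\rm aipw}\ge E(e_0e_1g^2)$. The term subtracted by Abadie and Imbens (2016) is the squared norm of the projection of $\{W-e(X)\}g$ on the scores of the propensity model. It is therefore at most $E(e_0e_1g^2)$.

## 5 Discussion and future studies

The quantity $v(\gamma,L)$ depends only on the hazard ratio and the cumulative incidence. The bounds in Theorem 2 can thus be evaluated before any covariate is collected. In studies that end before the densities cross, they limit the gain from any prognostic information.

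The laws that approach the bounds are extreme, because their covariates predict the outcomes almost perfectly. Those behind Theorem 2(iii) also involve rare subgroups with sharply determined event times. The weights depend on the marginal laws, and the normal limits hold for each fixed law. These examples show what a general lower bound can assert. They do not give a procedure for moderate samples, and we have not studied data-driven weights.

Two questions remain open. We do not know whether $v(\gamma,L^*)$ is positive. For $0<L<L^*$, we have the exact characterization (5) and the bounds of Theorem 2, but no closed form.

# APPENDIX

## A Lemmas

The first lemma is a standard isometry (see Efron and Johnstone, 1990).

**Lemma 1.** *The map*
$$
R_\omega h(z)=h(z)\mathbf 1(z\le L)-\lambda_\omega\int_0^{z\wedge L}h(t)\,dt
$$
*is a linear isometry from $L^2([0,L],f_\omega\,dt)$ onto the mean-zero functions in $L^2(F_\omega)$. Its inverse sends $s$ to $s(t)-E\{s(Z_\omega)\mid Z_\omega>t\}$.*

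Since $\psi_\omega^b=R_\omega(b/f_\omega)$, it follows that
$$
E\psi^b_\omega=0,\qquad E(\psi_\omega^b)^2=\int\frac{b^2}{f_\omega},\qquad E(\psi_\omega^b\,R_\omega h)=\int bh.\tag{7}
$$
In particular, $D^{1/2}$ is Lipschitz on $L^2[0,L]$, so step weights suffice in (5). Also, $D(cb)=c^2D(b)$ for every real $c$. With $K_\omega(t)=\mathbf 1(Z_\omega>t)/S_\omega(t)$, direct integration gives
$$
\psi_\omega^b(Z_\omega)=\{K_\omega(s)-K_\omega(t)\}/\lambda_\omega\qquad\text{for }b=\mathbf 1_{(s,t]}.\tag{8}
$$

The second lemma is a special case of Proposition 1 of Abadie and Imbens (2016), which builds on Abadie and Imbens (2006).

**Lemma 2.** *Consider an independent and identically distributed sample with unconfounded treatment and bounded potential outcomes $Y(0),Y(1)$. Suppose that $e(X)$ is supported on a compact subinterval of $(0,1)$, on which it has a positive continuous density. Suppose that the conditional means $\mu_\omega$ and variances $\sigma^2_\omega$ of $Y(\omega)$ given $e(X)$ are Lipschitz. Let $\vartheta=E\{Y(1)-Y(0)\}$. For fixed $M$,*
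$$
n^{1/2}\Big\{n^{-1}\sum_{i=1}^n(2W_i-1)(1+k_i/M)Y_i-\vartheta\Big\}
$$
*is asymptotically normal with mean zero. Its limiting variance is (4), with the first term replaced by $E(\mu_1-\mu_0-\vartheta)^2$.*

For the third lemma, write $\nabla b(u)=b(u)-\gamma^{-1}b(u/\gamma)$.

**Lemma 3.** *If $b\in L^2[0,L]$ is nonnegative and nonincreasing, then*
$$
D(b)=\int_0^{\gamma L}\{\nabla b(u)\}^2e^u\,du\ \ge\ \frac{(\int b)^2}{\mathcal I}.\tag{9}
$$
*Equality holds for some nonnegative nonincreasing weight. Moreover, $e^{-\gamma L}L/\alpha^2\le\mathcal I\le L/\alpha^2$.*

*Proof.* Such a $b$ is a positive mixture of indicators $\mathbf 1_{(0,t]}$. By (8), both functions $\psi^b_\omega$ are nonincreasing. An optimal coupling is therefore $T^{(\omega)}=\xi/\lambda_\omega$, where $\xi$ is standard exponential.

Let $R$ be the map of Lemma 1 for $\xi$ on $[0,\gamma L]$. A change of variables shows that $\psi_0^b(Z_0)-\psi_1^b(Z_1)$ is the image under $R$ of $e^u\nabla b(u)$. This gives the equality in (9).

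Every $u\in(0,\gamma L]$ equals $u_k=x\gamma^{-k}$ for a unique pair $(x,k)$. Put $g(u_k)=k-m(x)$. Then $g(u)-g(\gamma u)=1$ for $u\le L$. Hence
$$
\int_0^{\gamma L}g\,\nabla b=\int_0^Lb(u)\{g(u)-g(\gamma u)\}\,du=\int b,\qquad\int_0^{\gamma L}g^2e^{-u}\,du=\mathcal I.\tag{10}
$$
The Cauchy–Schwarz inequality gives the inequality in (9).

For attainment, define on $(0,\gamma L]$
$$
b^*(u)=\frac1{\mathcal I}\sum_{j\ge0}\gamma^{-j}e^{-u\gamma^{-j}}\{j+g(u)\},\quad\text{so that}\quad b^*(u_k)=\frac1{\mathcal Iu_k}\sum_{j\ge k}p_j(j-m).\tag{11}
$$
The second expression vanishes for $k=0$, so $b^*=0$ on $(L,\gamma L]$. Also, $b^*(u)=O(1+|\log u|)$ and $\nabla b^*=ge^{-u}/\mathcal I$. By (10), $b^*$ is a weight with $\int(\nabla b^*)^2e^u\,du=1/\mathcal I$. It remains to show that $b^*$ is nonincreasing on $(0,\gamma L]$.

Put $\dot m=xm'(x)$. Since $x\,\partial_xp_j=p_j(1-u_j)$, the number $\dot m$ is minus the covariance of $u_j$ and $j$ under probabilities proportional to $p_j$. Thus $\dot m>0$, and
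$$
x\,\partial_x\{b^*(u_k)\}=-\frac1{\mathcal Iu_k}\sum_{j\ge k}p_j\{u_j(j-m)+\dot m\}.
$$
The sum over all $j\ge0$ is zero. The expression in braces increases with $j$ for $j\le m$ and is positive for $j>m$. Its negative terms therefore come first, and every tail sum is nonnegative. So $b^*$ is nonincreasing on each interval $(L\gamma^{-k},L\gamma^{1-k}]$.

When $u$ increases across an endpoint of these intervals, the largest of the points $u\gamma^j$ in $(0,\gamma L]$ leaves that range. This point has the smallest index, so its removal raises the mean index relative to the index of $u$. Hence $g$ jumps down. By the first expression in (11), so does $b^*$.

Finally, $m(x)$ minimizes $\sum_kp_k(k-y)^2$ over $y$, and $e^{-\gamma L}u_k\le p_k\le u_k$. The variance of the geometric distribution gives
$$
\min_y\sum_k\gamma^{-k}(k-y)^2=\frac{\gamma^2}{(\gamma-1)^3}.
$$
Integrating over $x\in(L,\gamma L]$ gives the bounds on $\mathcal I$. ∎

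## B Proof for Theorem 1

**Part (i).** We may assume $v>0$. We may also take $T^{(0)}$ and $T^{(1)}$ independent given $X$, because this does not change the law of $O$. Let $\pi$ be the law of $(Z_0,Z_1)$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$.

Assumption 4 gives $\pi\ge c\,F_0\times F_1$, a condition used by Bickel et al. (1991) in problems with known marginals. Hence $q=d(F_0\times F_1)/d\pi$ exists and is at most $1/c$. For a mean-zero function $s$ of $Z_\omega$,
$$
E(qs\mid Z_\omega)=s,\qquad E(qs\mid Z_{1-\omega})=0,\qquad\|qs\|^2\le\|s\|^2/c.\tag{12}
$$

Put $\Psi_b=\psi_1^b(Z_1)-\psi_0^b(Z_0)$. For all $b\in L^2[0,L]$,
$$
\|\Psi_b\|^2\ge D(b)\ge v\Big(\int b\Big)^2.
$$
So $\Psi_b\mapsto\int b$ is a well-defined linear functional of norm at most $v^{-1/2}$. By the Riesz theorem, there is a mean-zero $s^*\in L^2(\pi)$ with $\|s^*\|^2\le1/v$ and $E(s^*\Psi_b)=\int b$ for all $b$. By Lemma 1, $E(s^*\mid Z_\omega)=R_\omega h_\omega$ for some $h_\omega$. Equation (7) gives $\int b(h_1-h_0)=\int b$ for all $b$. Thus $h_1=h_0+1$.

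Approximate $s^*$ in $L^2(\pi)$ by a bounded mean-zero function $s'$, and $h_0$ in $L^2[0,L]$ by a bounded function $h$. Put $s_\omega=R_\omega(h+\omega)$ and
$$
s=s'+q\sum_{\omega=0}^1\{s_\omega-E(s'\mid Z_\omega)\}.
$$
By (12), $s$ is bounded, $E(s\mid Z_\omega)=s_\omega$, and $\|s-s^*\|$ can be made arbitrarily small.

Let $F_{\omega,\epsilon}$ have hazard $\lambda_\omega\exp\{\epsilon(h+\omega)\}$ on $[0,L]$. These two laws have proportional hazards with log ratio $\beta+\epsilon$. Their densities are
$$
dF_{\omega,\epsilon}/dF_\omega=1+\epsilon s_\omega+a_{\omega,\epsilon},
$$
where $a_{\omega,\epsilon}$ has mean zero and is uniformly $O(\epsilon^2)$. Multiply the joint law of all observed and potential variables by
$$
1+\epsilon s+q(a_{0,\epsilon}+a_{1,\epsilon}).\tag{13}
$$
For small $\epsilon$, this factor lies in $[1/2,2]$. By (12), the new law of $Z_\omega$ is exactly $F_{\omega,\epsilon}$.

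The factor (13) depends only on $(Z_0,Z_1)$. It therefore preserves the conditional law of $(W,C^{(0)},C^{(1)})$ given $(X,T^{(0)},T^{(1)})$. So Assumptions 1–3 still hold, with the same propensity score and censoring law. Assumption 4 holds with $c/8$ in place of $c$.

We have obtained a regular path with score $E(s\mid O)$. Hence $V_{\rm eff}(P)\ge1/\|s\|^2$. Letting $s\to s^*$ proves (i).

**Part (ii).** Couple $Z_0$ and $Z_1$ independently given $e(X)$. Then
$$
D(b)\le E\Psi_b^2=E\{(\mu_1-\mu_0)^2+\sigma_0^2+\sigma_1^2\}\le V_M(b,P).
$$
Conditioning on $X$ gives the same bound for $V_{\rm aipw}$.

For the construction, take an optimal coupling of the two variables $\psi^b_\omega(Z_\omega)$. Draw each $Z_\omega$ from its conditional law given $\psi^b_\omega(Z_\omega)$. The resulting law of $(Z_0,Z_1)$ is the image of Lebesgue measure on $[0,1)$ under a measurable map $(z_0,z_1)$. With $Q_\omega=\psi_\omega^b\circ z_\omega$, we have $\int_0^1(Q_1-Q_0)^2=D(b)$.

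Let $X$ be uniform on $[1/3,2/3]$, and let $N_0,N_1$ be independent standard normal variables, independent of $X$. For $\varsigma>0$, set
$$
\xi_\omega=(3X-1+\varsigma N_\omega)\bmod1,\qquad Z_\omega=z_\omega(\xi_\omega).
$$
When $Z_\omega=\infty$, let $T^{(\omega)}-L$ be an independent exponential variable with rate $\lambda_\omega$. Given all these variables, let $W=1$ with probability $X$. Let follow-up be complete.

Each $\xi_\omega$ is uniform, so $Z_\omega\sim F_\omega$. Given $X$, the variable $\xi_\omega$ has a wrapped normal density, which is bounded away from zero and smooth in $X$. Thus Assumption 4 holds, and the law belongs to $\mathcal P(\gamma,L)$. Since $e(X)=X$, we have $V_{\rm aipw}\le V_M$.

Translation is continuous in $L^2$ of the circle, so $Q_\omega(\xi_\omega)\to Q_\omega(3X-1)$ in $L^2$ as $\varsigma\to0$. Therefore $E\sigma_\omega^2\to0$ and $E(\mu_1-\mu_0)^2\to D(b)$. The coefficient of $\sigma_\omega^2$ in (4) is below 5 for every $M$. A small $\varsigma$ proves (ii).

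**Part (iii).** The case weights in each arm sum to $n$, and follow-up is complete. Hence
$$
\widehat S_\omega(t)=n^{-1}\sum_{i=1}^n\mathbf 1(W_i=\omega)(1+k_i/M)\mathbf 1(Z_{\omega i}>t).
$$
Under the constructed law, Lemma 2 applies to all bounded functions of $Z_\omega$. So each $\widehat S_\omega(t)$ is root-$n$ consistent.

The estimator (2) is a smooth function of finitely many such values. A Taylor expansion and (8) give
$$
\widehat\beta_b-\beta=n^{-1}\sum_{i=1}^n(2W_i-1)(1+k_i/M)\,\psi^b_{W_i}(Z_{W_i,i})+o_p(n^{-1/2}).
$$
Lemma 2 now gives the normal limit.

Along any regular path, follow-up remains complete and the log hazard ratio is the population version of (2). By the same expansion, its derivative equals that of the average treatment effect for the fixed outcomes $\psi^b_\omega(Z_\omega)$. This effect has an influence function $\varphi$ with variance $V_{\rm aipw}(b,P)$ (Hahn, 1998). The score $s$ of the path therefore satisfies $E(s\varphi)=1$. The Cauchy–Schwarz inequality gives $V_{\rm eff}(P)\le V_{\rm aipw}(b,P)\le V_M(b,P)$.

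The last assertion of the theorem follows because step weights suffice in (5). ∎

## C Proof for Theorem 2

### C.1 Follow-up that ends before the crossing

By (1), $f_1\ge\gamma^\kappa f_0$ on $[0,L]$. The triangle inequality and (7) give
$$
D(b)^{1/2}\ge\Big(\int\frac{b^2}{f_0}\Big)^{1/2}-\Big(\int\frac{b^2}{f_1}\Big)^{1/2}\ge(1-\gamma^{-\kappa/2})\Big(\int\frac{b^2}{f_0}\Big)^{1/2}.\tag{14}
$$
For a weight, the Cauchy–Schwarz inequality gives $1\le(1-e^{-L})\int b^2/f_0$. This proves the middle inequality in (i). The first follows from $1-e^{-L}\le L$ and $1-\gamma^{-\kappa/2}\ge\kappa\alpha/2$.

For the upper bound, suppose first that $\gamma\le2$. Then $\gamma L<\gamma L^*\le2\log2$, and Lemma 3 gives $v\le1/\mathcal I\le4\alpha^2/L$.

If $\gamma\ge2$, then $L<L^*\le\log2$ and $\alpha\ge1/2$. Take $b=f_0/(1-e^{-L})$ and the independent coupling. Since $f_1\ge f_0$,
$$
v\le\frac2{1-e^{-L}}\le\frac3L\le\frac{12\alpha^2}L.
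$$
This proves (i).

### C.2 Rare events

Lemma 3 gives $Lv\le e^{\gamma L}\alpha^2$. For the reverse bound, assume $L<L^*$ and $\gamma L<1$. Let $b$ be a weight, let $\xi$ be uniform on $(0,1)$, and put $B_\omega=\lambda_\omega^{-1}b(\xi/\lambda_\omega)$.

We can generate $Z_\omega$ from $\xi$ as follows. If $\xi/\lambda_\omega\le L$, set $Z_\omega=\xi/\lambda_\omega$ with probability $e^{-\xi}$. In all other cases, set $Z_\omega=\infty$. The mean squared difference between $B_\omega$ and the first term of (3) is then
$$
\int_0^Lb(t)^2\,\frac{e^{\lambda_\omega t}-1}{\lambda_\omega}\,dt\le2L\|b\|_2^2.
$$
The second term of (3) is at most $3L^{1/2}\|b\|_2$ in absolute value. Hence $d_2\{\psi^b_\omega(Z_\omega),B_\omega\}\le5L^{1/2}\|b\|_2$. By (14) and $f_0\le1$,
$$
d_2(B_0,B_1)\le D(b)^{1/2}\Big\{1+\frac{10L^{1/2}}{1-\gamma^{-\kappa/2}}\Big\}.\tag{15}
$$

Let $a$ be the nonincreasing rearrangement of $b^+=\max(b,0)$ on $(0,L]$, so that $\int a\ge1$. The variable $B_\omega^+$ has the law of $\lambda_\omega^{-1}a(\xi/\lambda_\omega)$, and these two functions of $\xi$ are comonotone. Taking positive parts cannot increase $d_2$. By Lemma 3,
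$$
d_2^2(B_0,B_1)\ge\int_0^{\gamma L}(\nabla a)^2\ge\frac{e^{-\gamma L}}{\mathcal I}\ge\frac{e^{-\gamma L}\alpha^2}L.
$$
The factor in braces in (15) does not depend on $b$ and tends to one as $L\to0$. This proves (ii).

### C.3 Follow-up that ends after the crossing

Consider signed measures $\nu=b+\sum_jc_j\delta_{t_j}$. Here $b$ is a step function, $\delta_t$ is a unit mass at $t\in[0,L)$, and the sum is finite. Define
$$
\psi_\omega^\nu=\psi_\omega^b(Z_\omega)-\sum_jc_jK_\omega(t_j),\qquad D(\nu)=d_2^2(\psi_0^\nu,\psi_1^\nu).\tag{16}
$$
The point masses contribute only to the second term of (3). Step 1 gives a condition under which their first terms can be cancelled.

Call a finite subset of $(0,L)$ a *cycle* if it has at least two points and their average is $L^*$.

**Step 1: point masses on cycles can be replaced by step functions.** Suppose that
$$
\nu=b+\sum_jc_j\sum_{t\in\Gamma_j}\delta_t
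$$
for finitely many disjoint cycles $\Gamma_j$. We construct step functions $b_\epsilon$ such that
$$
\int b_\epsilon=\nu[0,L],\qquad\limsup_{\epsilon\to0}D(b_\epsilon)\le D(\nu).\tag{17}
$$

Take one cycle $\{t_1,\ldots,t_N\}$. By (1), $\prod_ir(t_i)=1$. For $i<N$, let $J_i$ be the interval with left endpoint $t_i$ determined recursively by
$$
F_0(J_1)=\epsilon,\qquad F_0(J_i)=F_1(J_{i-1}).
$$
Then $F_1(J_{N-1})/\epsilon\to1/r(t_N)$ as $\epsilon\to0$.

For $t$ near $t_N$, let $J(t)$ be the interval with left endpoint $t$ and $F_0\{J(t)\}=F_1(J_{N-1})$. The ratio $F_1\{J(t)\}/\epsilon$ is continuous in $t$ and converges to $r(t)/r(t_N)$. This limit is strictly decreasing and equals one at $t_N$. By the intermediate value theorem, the ratio equals one at some $t(\epsilon)\to t_N$. Set $J_N=J\{t(\epsilon)\}$. We now have the exact equalities
$$
F_1(J_i)=F_0(J_{i+1}),\qquad i=1,\ldots,N,\qquad J_{N+1}=J_1.\tag{18}
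$$

Do this for every cycle. For small $\epsilon$, all the intervals are disjoint, lie in $(0,L)$ and have lengths of exact order $\epsilon$. Let $G_\epsilon$ be their union. Obtain $b_\epsilon$ from $b$ by adding $c_j\mathbf 1_J/|J|$ for each interval $J$ attached to $\Gamma_j$. Then $\int b_\epsilon=\nu[0,L]$, and $\int|b_\epsilon|$ stays bounded.

For $z$ in such an interval, $F_\omega(J)=|J|f_\omega(z)\{1+O(\epsilon)\}$. Therefore
$$
\psi_\omega^{b_\epsilon}(z)=\frac{c_j}{F_\omega(J)}+O(1),\qquad z\in J.\tag{19}
$$
By (18), we can couple the arms so that, within each cycle, $Z_1\in J_i$ exactly when $Z_0\in J_{i+1}$. On these events the leading terms in (19) agree. The events have total probability $O(\epsilon)$, so they contribute $O(\epsilon)$ to the mean squared difference.

On the remaining event, both $Z_\omega$ lie outside $G_\epsilon$. There we use an optimal coupling of the conditional laws of $\psi_\omega^{b_\epsilon}(Z_\omega)$. Outside $G_\epsilon$, the functions $\psi_\omega^{b_\epsilon}$ are bounded uniformly in $\epsilon$. They converge to $\psi_\omega^\nu$ at every point that is not in a cycle. The two conditional laws thus converge in $d_2$ to the laws of $\psi_0^\nu$ and $\psi_1^\nu$. This proves (17).

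**Step 2: a measure with positive total mass and zero cost.** Fix $a\in(0,L^*)$ and put
$$
\nu=\gamma\mathbf 1_{(a/\gamma,\,a]}+\gamma\delta_{a/\gamma}-\delta_a-(\gamma-1)\delta_0.\tag{20}
$$
Its total mass is $(\gamma-1)a>0$. Equations (8) and (16), with $K_\omega(0)=1$, give
$$
\psi_0^\nu=(\gamma-1)\{1-K_0(a)\},\qquad\psi_1^\nu=(\gamma-1)\{1-K_1(a/\gamma)\}.
$$
Since $S_0(a)=S_1(a/\gamma)$, these variables have the same law. Hence $D(\nu)=0$.

**Step 3: approximation by cycles.** Write the atomic part of (20) as $\sum_{j=1}^3c_j\delta_{t_j}$. It satisfies $\sum_jc_j=0$ and $\sum_jc_jt_j=0$.

Because $L>L^*$, we can choose $t_+\in(L^*,L)$. Put $w_j=(L^*-t_j)/(t_+-L^*)>0$. Then $\sum_jc_jw_j=0$, so
$$
\sum_jc_j\delta_{t_j}=\sum_jc_j(\delta_{t_j}+w_j\delta_{t_+}).\tag{21}
$$

For large $N$, choose $N$ distinct points in $(t_j,t_j+1/N)$. Add $\lfloor w_jN\rfloor$ further points so that the overall average is $L^*$. The required average of the added points tends to $t_+$. We may choose them distinct, within $1/N$ of that average, and outside any given finite set. This gives disjoint cycles $\Gamma_{1,N},\Gamma_{2,N},\Gamma_{3,N}$. Put
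$$
\nu_N=\gamma\mathbf 1_{(a/\gamma,\,a]}+\sum_{j=1}^3\frac{c_j}N\sum_{t\in\Gamma_{j,N}}\delta_t.
$$

The map $t\mapsto K_\omega(t)$ is continuous from $[0,L]$ to $L^2(F_\omega)$. By (21), $\psi_\omega^{\nu_N}\to\psi_\omega^\nu$ in $L^2$. Hence $D(\nu_N)\to0$, while $\nu_N[0,L]\to(\gamma-1)a$.

Apply Step 1 to each fixed $\nu_N$, and divide $b_\epsilon$ by its integral. This gives
$$
v(\gamma,L)\le\frac{D(\nu_N)}{(\nu_N[0,L])^2}\to0,
$$
which proves (iii). ∎

## D Proof for Theorem 3

The weight $b_{\rm pl}$ is proportional to $(1/f_0+1/f_1)^{-1}$, so it is positive and nonincreasing. This gives the ordering of the four quantities. Part (ii) follows from Lemma 3.

**Part (i).** The proof compares the two arms through a convex function that grows like $y\log y$.

Take a nonnegative weight and rescale it so that $\int b/S_0=1$. This can only decrease $D(b)$. Put $\epsilon=D(b)^{1/2}$ and $\zeta=\int b/S_1-1\ge0$. Define
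$$
\phi_\omega(t)=\frac{b(t)}{f_\omega(t)}+\int_t^L\frac b{S_\omega}\quad(t\le L),\qquad\phi_\omega(\infty)=0.
$$
Then $\phi_\omega\ge0$, $\psi_0^b=\phi_0-1$ and $\psi_1^b=\phi_1-1-\zeta$. Writing $E_\omega$ for expectation under $F_\omega$, we have $E_0\phi_0=1$ and $E_1\phi_1=1+\zeta$.

We always have $\psi_0^b\ge-1$, whereas $\psi_1^b=-1-\zeta$ on an event of probability $e^{-\gamma L}$. Therefore
$$
\zeta\le e^{\gamma L/2}\epsilon.\tag{22}
$$

Let $\rho(t)=f_0(t)/f_1(t)=e^{(\gamma-1)t}/\gamma$. Direct calculation gives $\phi_1=\rho\phi_0+\chi$ on $[0,L]$, where
$$
\chi(t)=\int_t^Lb(u)\{e^{\gamma u}-\rho(t)e^u\}\,du=\int_t^L\phi_0(u)\rho'(u)\,du.
$$
We set $\chi$ and $\rho\phi_0$ to zero at $\infty$. Then $0\le\chi\le\chi(0)=\alpha+\zeta$, and $E_1\chi=E_1\phi_1-E_0\phi_0=\zeta$. Hence $E_1\chi^2\le\zeta(\alpha+\zeta)$.

Convexity of $\rho$ gives
$$
e^{-t}\{\rho(t)-1/\gamma\}\le te^{-t}\rho'(t)\le(1-e^{-\gamma t})\rho'(t).
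$$
By Fubini's theorem,
$$
E_0\{(\rho-1/\gamma)\phi_0\}\le\int_0^L\phi_0(t)\rho'(t)(1-e^{-\gamma t})\,dt=E_1\chi=\zeta.\tag{23}
$$

The function $G(y)=y\log(1+y)$ is convex on $[0,\infty)$, and $0\le G'(y)\le\frac32y^{1/2}$. We make three comparisons. First, under an optimal coupling,
$$
E_0G(\phi_0)-E_1G(\phi_1)\le E\{G'(\phi_0)(\psi_0^b-\psi_1^b-\zeta)\}\le\tfrac32\epsilon.
$$
Second,
$$
E_1G(\phi_1)-E_1G(\rho\phi_0)\le E_1\{\chi G'(\phi_1)\}\le\tfrac32\{\zeta(\alpha+\zeta)(1+\zeta)\}^{1/2}.
$$
Third, $E_1G(\rho\phi_0)=E_0\{\phi_0\log(1+\rho\phi_0)\}$. Concavity of the logarithm then gives
$$
E_1G(\rho\phi_0)-E_0G(\phi_0)\le E_0\Big\{(\rho-1)\frac{\phi_0^2}{1+\phi_0}\Big\}\le-\frac\alpha2+\zeta.
$$
The last step uses $\rho-1=-\alpha+(\rho-1/\gamma)$, inequality (23), and Jensen's inequality $E_0\{\phi_0^2/(1+\phi_0)\}\ge1/2$.

The left sides of the three comparisons sum to zero. Thus
$$
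\frac\alpha2\le\frac32\epsilon+\zeta+\frac32\{\zeta(\alpha+\zeta)(1+\zeta)\}^{1/2}.\tag{24}
$$
If $\epsilon\le\alpha e^{-\gamma L/2}/20$, then (22) shows that $\epsilon$ and $\zeta$ are both at most $\alpha/20$. The right side of (24) is then below $0.48\alpha$, a contradiction. Hence $D(b)>e^{-\gamma L}\alpha^2/400$, which proves (i).

**Part (iii).** The integral formula is (9). For fixed $L$, as $\beta\to0$,
$$
b_{\rm pl}(u)=\frac{e^{-u}}{1-e^{-L}}+O(\beta)
$$
uniformly on $[0,L]$. Hence $\nabla b_{\rm pl}=O(\beta)$ on $(0,L]$, and this interval contributes $O(\beta^2)$. The interval $(L,\gamma L]$ has length $\beta L+O(\beta^2)$. On it, the integrand equals $e^{-L}/(1-e^{-L})^2+O(\beta)$. This gives the first expansion.

For fixed $\gamma$, as $L\to0$, we have $Lb_{\rm pl}\to1$ uniformly on $[0,L]$. The same two intervals give
$$
Lv_{\rm pl}\to\alpha^2+\frac{\gamma-1}{\gamma^2}=\alpha.
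$$
This completes the proof. ∎
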